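# Ranking versus Computing the Shapley Values of Facts on Sparse Random Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value measures how much a database fact contributes to a query answer. Deutch, Frost, Kimelfeld and Monet compute it by knowledge compilation and, when this fails, settle for a heuristic ranking of the facts. This design assumes that exact values can be out of reach on ordinary data while their order is not. We prove such a separation for the canonical hard query $R(x),S(x,y),T(y)$ on random databases. The relations $R$ and $T$ have $n$ endogenous facts each, and each possible $S$-fact is present, as an exogenous fact, with probability $c/n$ for a fixed rational $c$.

For every $c$, a deterministic polynomial-time algorithm finds the exact ranking of all facts, ties included, with high probability. For $c\le1$, knowledge compilation also finds the values. For $c>1$, no quasi-polynomial-time algorithm finds the values on 99% of the databases, unless all of #P has randomized quasi-polynomial-time algorithms.

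## 1 Introduction

A query answer usually has many derivations, and one way to explain it is to score the facts that take part in them. Suppose that $R$ lists the airports in service in one country, $T$ lists those in another, and $S$ holds the timetable. The query
$$q=\exists x\,\exists y\ R(x)\wedge S(x,y)\wedge T(y)$$
asks for a direct connection, and we may want to know which airports matter most. Livshits et al. [16] proposed the Shapley value as the score. They showed that it is #P-hard to compute for $q$, and derived from this the hardness of every non-hierarchical conjunctive query without self-joins.

Deutch et al. [11] found that such hardness results predict benchmark behavior poorly. Most of their lineages compiled within seconds, and the failures were mostly due to lack of memory. For those cases they proposed CNF Proxy, a heuristic that aims only at the order of the facts. Two questions remain. Could a better exact algorithm succeed on all but contrived data? And is the order really easier to obtain than the values?

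Both questions concern typical inputs. We answer them for $q$ on the simplest model of sparse data, in which $S$ is an exogenous random bipartite graph of constant average degree $c$. The contributions are as follows.

- For $c\le1$, the compilation approach of [11] computes all values in polynomial time with high probability (Proposition 4.1).
- For $c>1$, computing the values on 99% of the databases is #P-hard under randomized quasi-polynomial-time reductions. For algorithms that may time out but never err, any constant success rate is already hard (Proposition 4.2).
- For $c>1$, the exact ranking is nevertheless computable in polynomial time with high probability (Proposition 5.1). The reason is a gap theorem: with high probability, any two values are equal or at least $n^{-O(\log n)}$ apart. This is tight up to the constant in the exponent, so inverse-polynomial accuracy does not suffice.

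The results are asymptotic, and we make no claim about practical running times.

**Related work.** The worst-case relation between Shapley values and counting is studied in [5, 11, 14]. Abramovich et al. [1] give evidence that ranking facts by Banzhaf value is intractable in the worst case. We know of no earlier average-case analysis of the Shapley value of facts.

Worst-case to average-case reductions for counting go back to Lipton [15] and Gemmell and Sudan [13]. The closest to ours are those of Gamarnik and Kızıldağ [12], for a partition function with random numerical weights, and of Boix-Adserà et al. [6], for small cliques in random hypergraphs.

We borrow several techniques: Taylor approximation in a zero-free disc [3, 18], Weitz's recursion [21], padding with disjoint witnesses [5, 16], simulation of weights by pendant trees [4, 20], and Berlekamp–Welch decoding [13], of which a noisy version appears in [8]. Telling vertices apart by the sizes of their distance layers goes back to Bollobás [7].

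**Paper organization.** Section 2 defines the model and states the main theorem. Section 3 develops three tools. Section 4 treats exact computation, Section 5 treats ranking, and Section 6 concludes.

## 2 The Shapley value of facts in random databases

**Random databases.** Fix a rational $c>0$. The endogenous facts are $R(a_1),\dots,R(a_n)$ and $T(b_1),\dots,T(b_n)$. Each $S(a_i,b_j)$ is included as an exogenous fact, independently, with probability $c/n$. We identify the database with the bipartite graph $G$ whose vertices are the endogenous facts and whose edges are the $S$-facts. Its distribution is written $\mathcal G(n,c)$. A set of endogenous facts satisfies $q$ exactly when it is not independent in $G$.

Constants may depend on $c$, and $n$ is large. *With high probability* (whp) means with probability $1-o(1)$. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

**Shapley values of facts.** Insert the endogenous facts in uniformly random order. Then $\mathsf{Sh}(v)$ is the probability that $q$ becomes true upon the insertion of $v$.

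Let $Z(G)=\sum_I\lambda^{|I|}$, summed over the independent sets of $G$. We call $\lambda$ the *activity* of a vertex. If each vertex is kept with probability $p$, then $q$ is false with probability
$$P(G)=(1-p)^{|V(G)|}Z(G),\qquad\text{where }\lambda=p/(1-p).$$
Owen's integral formula [17] gives
$$\mathsf{Sh}(v)=\int_0^1\frac{P(G-v)-P(G)}{p}\,dp.\tag{1}$$

**Example 2.1.** For a path on three vertices, $P(G)=1-2p^2+p^3$. By (1), the middle fact has value $2/3$ and the other two have value $1/6$.

We compare two problems.

> **PROBLEM:** Values. **INPUT:** $G$. **OUTPUT:** $\mathsf{Sh}(v)$ for every $v$.
>
> **PROBLEM:** Rank. **INPUT:** $G$. **OUTPUT:** For all $u,v$, whether $\mathsf{Sh}(u)$ is smaller than, equal to, or larger than $\mathsf{Sh}(v)$.

**Theorem 2.2.** *Let $G\sim\mathcal G(n,c)$.*

*(a) For every $c$, a deterministic polynomial-time algorithm solves Rank whp.*

*(b) For $c\le1$, a deterministic polynomial-time algorithm solves Values whp.*

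*(c) Let $c>1$. Suppose that a randomized quasi-polynomial-time algorithm, for all large $n$, either*

- *(i) solves Values with probability at least $0.99$, or*
- *(ii) solves Values with probability at least some constant $\varepsilon>0$, and otherwise gives up without answering.*

*Then every function in #P has a bounded-error randomized quasi-polynomial-time algorithm. This holds even if the algorithm is only asked for the common value of the endpoints of isolated edges.*

The conclusion of (c) would refute the randomized exponential time hypothesis. For every non-hierarchical conjunctive query without self-joins, the embedding of [16] turns $G$ into a database with the same endogenous lineage. The theorem therefore holds for these queries too, on the distributions so obtained.

**Notation.** The *order* $\operatorname{ord}f$ of a series is its lowest exponent, with $\operatorname{ord}0=\infty$. It is the same in $p$ and in $\lambda$. For a real polynomial $A$, let $\|A\|$ be the sum of the absolute values of its coefficients. We use three standard facts about polynomials of degree at most $d$.

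- (F1) $\|AB\|\ge2^{-O(d)}\|A\|\,\|B\|$.
- (F2) $\int_0^1|A|\ge2^{-O(d)}\|A\|$.
- (F3) If $|A|\le\eta$ at $d+1$ integers of $[0,N]$, then $\|A\|\le(d+1)(N+1)^d\eta$.

## 3 Power series and planted patterns

Except in Section 4.1, we assume from now on that $c>1$.

### 3.1 Expansion at small probabilities

Put $\Delta=\lceil\log n\rceil$, $\rho=1/(9\Delta)$ and $p_0=n^{-2/5}$. A graph is *tame* if it has at most $2n$ vertices, between $n$ and $2cn$ edges, and maximum degree at most $\Delta$. The random graph is tame whp.

For a tame $G$ with $E$ edges, let $W=(1-p^2)^E$. Since $W\le e^{-np^2}$ on $[0,1]$, every integer $b\ge0$ satisfies
$$\int_0^1p^bW\,dp\le b!\,n^{-(b+1)/2}.\tag{2}$$

**Lemma 3.1.** *Let $G$ be tame, let $v$ be a vertex, and let $G'$ be $G$ or $G-v$.*

*(a) On the complex disc $|p|\le\rho$, we have $P(G)\ne0$ and $|P(G-v)/P(G)|\le2$.*

*(b) On $|p|\le2p_0$, we have $P(G)/W=1+o(1)$. On $[p_0,1]$, we have $P(G')\le4\exp(-n^{1/5})$.*

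*(c) Let $1\le k=n^{o(1)}$, and let $P_k(G')$ be $W$ times the Taylor polynomial of degree $k$ of $P(G')/W$. For integers $-1\le a=O(k)$,*
$$\int_0^1p^a\,|P(G')-P_k(G')|\,dp\le n^{-(a+1)/2-k/10+o(k)}.$$

*Proof.* Let $w_1,w_2,\dots$ be the neighbors of $v$, and put $G_i=G-v-w_1-\dots-w_{i-1}$. Then
$$\frac{Z(G)}{Z(G-v)}=1+\lambda\prod_i\frac{Z(G_i-w_i)}{Z(G_i)}.\tag{3}$$
If $|p|\le\rho$ then $|\lambda|\le1/(8\Delta)$. By induction over subgraphs, the left side is within $2|\lambda|$ of $1$, because the product has modulus at most $(1-\frac1{4\Delta})^{-\Delta}\le4/3$. This gives (a).

The polynomial $P(G)=1-Ep^2+\cdots$ has at most $2n$ roots, all of modulus above $\rho$. So the coefficient of $p^i$ in $\log P(G)$ has modulus at most $2n\rho^{-i}$. On $|p|\le2p_0$ we get $\log(P(G)/W)=O(n\rho^{-3}p_0^3)=o(1)$. The rest of (b) follows since $P(G')$ is nonincreasing on $[0,1]$.

By Cauchy's estimate, the $i$th Taylor coefficient of $P(G')/W$ has modulus at most $4(2p_0)^{-i}$. Hence $|P(G')-P_k(G')|\le8W(p/p_0)^k$ on $[0,p_0]$, and we apply (2). The interval $[p_0,1]$ contributes at most $n^{O(k)}\exp(-n^{1/5})$. ∎

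### 3.2 Correlations between distant facts

Let $A$ be a set of vertices of a graph $G$. For $X\subseteq A$ with neighborhood $\mathcal N(X)$, put
$$\mu(X)=Z(G-A-\mathcal N(X))/Z(G-A).$$
Introduce a variable $\xi_x$ for each $x\in A$, and let $\langle\cdot\rangle$ be the linear map that sends $\prod_{x\in X}\xi_x$ to $\mu(X)$.

In the next lemma, edges inside $A$ are disregarded. A set $U$ disjoint from $A$ *connects* a nonempty $B\subseteq A$ if $B\cup U$ induces a connected graph.

**Lemma 3.2.** *Whenever $U$ connects $B$, there is a series $\kappa_{B,U}$ of order at least $|U|$, depending only on $B$ and the graph induced by $B\cup U$, with the following properties. Write $\kappa_B=\sum_U\kappa_{B,U}$.*

*(a) If $B\cup U$ induces a path with $e$ edges, the leading term of $\kappa_{B,U}$ is $(-1)^e\lambda^{|U|}$.*

*(b) We have $\kappa_{\{x\}}=\mu(\{x\})$. For all series $\alpha_x$, summing over the partitions $\pi$ of $X$,*
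$$\Big\langle\prod_{x\in X}(\xi_x-\alpha_x)\Big\rangle=\sum_\pi\ \prod_{\{x\}\in\pi}(\kappa_{\{x\}}-\alpha_x)\prod_{B\in\pi,\ |B|\ge2}\kappa_B.$$

*Proof.* Give every vertex $y$ its own activity $z_y$. By the Mayer expansion [19], every monomial of $\log Z$ has connected support, and the multilinear monomial of an induced path with $e$ edges has coefficient $(-1)^e$. Sum the terms with support $B\cup U$ that are linear in each variable of $B$. Setting $z=1$ on $B$ and $z=\lambda$ on $U$ defines $\kappa_{B,U}$.

Now exponentiate and compare the terms that are multilinear in the variables of $A$. This gives $\mu(X)=\sum_\pi\prod_{B\in\pi}\kappa_B$, and expanding the product gives (b). ∎

### 3.3 Planting without changing the distribution

Let $n_0=\lfloor n^{1/4}\rfloor$, and let $\ell$ be the largest odd integer at most $\frac12\log_cn$. The *skeleton* of a cubic bipartite graph replaces each edge by a path made of nine *segments* of length $\ell$. The ends of the segments are the *terminals*.

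A *pattern* $F$ is a bipartite graph with $n_0$ vertices per side and maximum degree at most $10$. It consists of a possibly empty skeleton, a tree hanging from each terminal, and further tree components. Each of these trees has at most $\gamma\ell$ vertices, for a constant $\gamma>0$. Vertices outside the skeleton are *closed*.

To *plant* $F$, choose a uniformly random side-preserving injection $\varphi$ of its vertices. Then draw $G\sim\mathcal G(n,c)$ conditioned on the event $\mathcal A_\varphi$ that all edges of $\varphi(F)$ are present and that closed vertices have no other edges.

**Lemma 3.3.** *If $\gamma$ is small enough, the planted distribution is within total variation distance $o(1)$ of $\mathcal G(n,c)$, uniformly over all patterns.*

*Proof.* The planted distribution has density $\mathcal L=\mathbb E_\varphi[1_{\mathcal A_\varphi}]/\Pr(\mathcal A_\varphi)$. It suffices to show $\mathbb E\mathcal L^2\le1+o(1)$.

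Two independent injections $\varphi,\psi$ overlap in a partial injection $\pi=\psi^{-1}\varphi$. Let $J$ be the graph, on the domain of $\pi$, of those edges of $F$ that $\pi$ maps to edges of $F$. Suppose that $J$ has $u$ vertices and $e$ edges, and that $k$ of its vertices are closed and have closed images. This overlap has probability at most $(1+o(1))n^{-u}$. The two events prescribe $e$ common edges and at most $kn+4n_0^2$ common non-edges. Therefore
$$\mathbb E\mathcal L^2\le(1+o(1))\sum_\pi n^{e-u}c^{-e}\exp(2ck).$$
The summand is multiplicative over the components of $J$. So the sum is at most $\exp(\Sigma)$, where $\Sigma$ sums the same expression over all nonempty connected subgraphs $J\subseteq F$ and embeddings $\pi:J\to F$. We show that $\Sigma=o(1)$.

Call a vertex of $J$ *plain* if both it and its image are inner vertices of segments. A connected subgraph with $e$ edges meets at most $e/\ell+1$ of the trees. So at most $\sigma=2\gamma(e+\ell)$ vertices of $J$ are not plain, and $k\le\sigma$.

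Every cycle of $J$ consists of whole paths of length $9\ell$. Hence $e-u+1\le e/(9\ell)$, which gives $n^{e-u}\le n^{-1}c^{e/4}$.

To count the pairs $(J,\pi)$, choose a root and its image, and traverse $J$ breadth first. At the root and at non-plain vertices there are $O(1)$ choices for the incident edges and their images. At any other vertex we only need to know whether it is a leaf of $J$, and $J$ has at most $2+8\sigma$ leaves. Use
$$\sum_{i\le a}\binom{e+1}{i}\le(1+\theta)^{e+1}\theta^{-a}\qquad\text{with }\theta=\min(1,c^{1/4}-1).$$
There are thus $O(n_0^2c^{e/4}C^\sigma)$ pairs with $e$ edges, where $C$ does not depend on $\gamma$. For small $\gamma$,
$$\Sigma=O\Big(\frac{n_0^2}{n}\sum_ec^{-e/2}c^{(e+\ell)/4}\Big)=O(n^{-3/8}).\qquad∎$$

## 4 Exact computation

### 4.1 Through knowledge compilation

**Proposition 4.1.** *For $c\le1$, whp the lineage can be compiled in polynomial time into a deterministic and decomposable circuit.*

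Shapley values are computable in polynomial time from such a circuit [11, Section 4], so Theorem 2.2(b) follows.

*Proof.* The expected number of cycles is at most $\sum_{k\le n}c^{2k}/(2k)=O(\log n)$. So whp there are at most $\log^{3/2}n$ cycles.

A 2-connected graph of cycle rank $j$ has at least $j+1$ paths between any two vertices. Indeed, it has an acyclic orientation with these vertices as the only source and sink, and such an orientation has at least $|E|-|V|+2$ source-to-sink paths. Adding ears one at a time, we see that a block of cycle rank $k$ has at least $k(k+1)/2$ cycles.

So whp every block has cycle rank $O(\log^{3/4}n)$. Spanning trees of the blocks then yield a tree decomposition of width $w=O(\log^{3/4}n)$. The CNF $\bigwedge_{uv\in E}(\neg u\vee\neg v)$ compiles into a d-DNNF in time $2^{O(w)}n^{O(1)}$ [10], and we negate the output. ∎

### 4.2 Reduction from counting perfect matchings

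Computing the number $\mathrm{pm}(H)$ of perfect matchings of a cubic bipartite graph $H$ is #P-complete [9]. So Theorem 2.2(c) follows from the main result of this section.

**Proposition 4.2.** *Let $c>1$. Given an algorithm for the value of the endpoints of isolated edges that satisfies (i) or (ii), we can compute $\mathrm{pm}(H)$ with bounded error for every cubic bipartite $H$ on $m$ vertices. We make $m^{O(1)}$ calls with $n=2^{O(\log^2m)}$, and use additional time $n^{O(\log n)}$.*

We hide the skeleton of $H$ in a random graph. It becomes part of the giant component, but suitable weights on the terminals cancel the giant component out of one coefficient of $Z$. We then simulate these weights by small trees and read the coefficient off Shapley values.

Take $n=2^{\lceil C\log^2m\rceil}$ for a large constant $C$. Write $\ell=2r+1$. The set $\mathcal T$ of terminals has size $M=13m$, and we put $K=(r+1)M$.

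All patterns below have the skeleton of $H$ on the same vertices. They can therefore share a *background*, which consists of the injection $\varphi$ and the graph $G_0$ induced on the vertices that are not closed. Whp $G_0$ has $(1+o(1))cn$ edges and maximum degree $o(\log n)$, and

$(*)$ every path of length at most $\ell$ between two terminals is a segment.

Indeed, any other such path contains a path of at most $\ell$ random edges between two skeleton vertices. The expected number of these is $n^{o(1)}c^\ell/n=o(1)$. We call such a background *good*.

**Isolating the matchings.** Let $Z_w$ be $Z(G_0)$ with activity $\lambda w_t$ at each terminal $t$. Use the notation of Section 3.2 for $G_0$, with $A=\mathcal T$. Let $\nu_t\in\mathbb Z[\lambda]$ have degree at most $r$ and satisfy $\nu_t\,\mu(\{t\})\equiv1\pmod{\lambda^{r+1}}$. It is found in time $n^{O(r)}$ by listing small independent sets. Define
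$$\Psi(\lambda,\tau)=\tau^MZ_{w(\tau)},\qquad w_t(\tau)=-\nu_t(\tau)/\tau.$$
This is an integer polynomial of degree at most $rM$ in $\tau$.

**Lemma 4.3.** *Under $(*)$, the coefficient of $\lambda^K$ in $\Psi(\lambda,\lambda)$ is $(-1)^{M/2}\mathrm{pm}(H)$.*

*Proof.* Since $M$ is even,
$$\Psi(\lambda,\lambda)=\lambda^M\,Z(G_0-\mathcal T)\prod_t\nu_t\cdot\Big\langle\prod_t(\xi_t-1/\nu_t)\Big\rangle,$$
where $Z(G_0-\mathcal T)$ and all $\nu_t$ have constant term $1$. Apply Lemma 3.2(b). A singleton block contributes order at least $r+1$.

Suppose that $U$ connects $B$ and $|B|\ge2$. By $(*)$, the balls of radius $r$ around the terminals are disjoint. The set $U$ has a vertex at each distance $1,\dots,r$ from each $t\in B$, so $|U|\ge r|B|$.

If equality holds, $U$ consists of one path of $r$ vertices leaving each $t\in B$. By $(*)$, two of these paths are adjacent only if they are the halves of a segment. So $B\cup U$ is a segment, and $\kappa_B=-\lambda^{2r}+\cdots$.

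Hence the bracket has order at least $rM$. Its terms of that order correspond to the perfect matchings of the terminals along segments. These are in bijection with the perfect matchings of $H$, since each edge was cut into an odd number of segments. ∎

**Simulating weights.** For a rooted tree, let $Z^0$ be the value of $Z$ after deleting the root, and $Z^1$ its value after also deleting the root's neighbors. Gluing the root onto a vertex multiplies the weight of the independent sets that avoid the vertex by $Z^0$, and the weight of the others by $Z^1$. To *extend* a tree is to add a new root adjacent to the old one.

**Lemma 4.4.** *For each integer $a\ge0$ we can build a rooted tree $\Theta_a$ of size $O(\log(a+2))$ and maximum degree $3$ such that, at activity $-1/2$, we have $Z^1=4aZ^0$ and $Z^0$ is nonzero modulo every odd prime.*

*Proof.* Follow the projective ratio $z=Z^1/Z^0$. Extension maps $(Z^0,Z^1)$ to $(Z^0-Z^1/2,\ Z^0)$. It thus acts as $z\mapsto2/(2-z)$, a map of order four. Attaching a leaf to the root doubles $z$. Attaching a child that has two leaves negates $z$.

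A single vertex, extended three times, has $z=0$. The sequence "negate, extend, negate, extend three times" maps $z$ to $z+4$. So we reach $4a$ by following the binary digits of $a$, inserting four extensions after each doubling to keep the degrees small. Every step is an invertible linear map over $\mathbb Z[1/2]$, so the pair $(Z^0,Z^1)$ never vanishes modulo an odd prime. ∎

For $a=(a_t)_{t\in\mathcal T}$, glue $\Theta_{a_t}$ onto each terminal $t$ of $G_0$, and let $X$ be the set of new vertices. Let $\Phi_a(x)\in\mathbb Z[\lambda][x]$ be $Z$ of this graph with activity $x$ on $X$. Then $\Phi_a(-1/2)$ determines $Z_{4a}$ modulo any odd prime.

To vary $x$ we use a second family of trees. For a binary word $\omega$, define $\Gamma_\omega$ recursively. The empty word gives a single vertex, $\Gamma_{0\omega}$ is the extension of $\Gamma_\omega$, and $\Gamma_{1\omega}$ is that extension with a leaf attached to its root. At activity $\lambda$, the series $x_\omega=\lambda Z^1/Z^0$ satisfy
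$$x_{i\omega}=\lambda(1+\lambda)^{-i}/(1+x_\omega).$$
By induction, distinct words of length $s$ have $\operatorname{ord}(x_\omega-x_{\omega'})\le s+1$.

Let $G_{a,\omega}$ result from also gluing $\Gamma_\omega$ onto every vertex of $X$. Then $Z(G_{a,\omega})=(Z^0)^{|X|}\Phi_a(x_\omega)$, where $Z^0$ is that of $\Gamma_\omega$.

**Decoding.** A list of claimed values is *$d$-sufficient* if it comes with a valid bound $e$ on the number of wrong entries and has at least $d+2e$ entries.

**Lemma 4.5.** *Let $\deg\Phi_a<d$. From a $d$-sufficient list of values $\Phi_a(x_\omega)\bmod\lambda^L$, for at most $N$ distinct words of length $s$, we can compute $\Phi_a\bmod\lambda^{L-N(s+1)}$ in polynomial time.*

*Proof.* Let $y_\omega$ be the claimed values. Find a monic $\Lambda(x)$ of degree $e$ and a $Q(x)$ of degree below $d+e$, both over $\mathbb Q[\lambda]/(\lambda^L)$, such that $\Lambda(x_\omega)y_\omega=Q(x_\omega)$ for all $\omega$. This is a linear system over $\mathbb Q$. It has a solution, in which $\Lambda$ vanishes at the wrong entries.

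For any solution, $Q-\Lambda\Phi_a$ vanishes modulo $\lambda^L$ at $d+e$ points. By Lagrange's formula, its coefficients vanish modulo $\lambda^{L-N(s+1)}$. Now divide $Q$ by the monic $\Lambda$. ∎

If we add $j+1$ isolated edges to a graph $G'$, then by (1) their endpoints have value
$$y_j=\int_0^1p(1-p^2)^jP(G')\,dp.$$
Isolated vertices do not affect this value.

**Lemma 4.6.** *Let $G'$ be tame, $L=n^{o(1)}$, $d=30L+1$ and $N=O(L)$. From $G'$ and a $d$-sufficient list of values $y_j$ with distinct $j\in[0,N]$, we can compute $Z(G')\bmod\lambda^L$ in time $n^{O(1)}$.*

*Proof.* Let $k=10L$ and $I_i=\int_0^1p^{2i+1}P(G')\,dp$. Note that $N^{O(N)}=n^{o(k)}$.

*Recovering the moments.* We have $y_j=\sum_i(-1)^i\binom jiI_i$. Let $f(j)$ be the part of this sum with $i\le3k$, a polynomial in $j$. By Lemma 3.1(b) and (2),
$$|y_j-f(j)|\le2^NI_{3k+1}\le\eta,\qquad\text{where }\eta=n^{-5k/2}.$$
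By linear programming, find a monic $\Lambda$ of degree $e$ with $\|\Lambda\|\le(N+1)^e$, and a $Q$ of degree below $d+e$, such that all claimed values $\tilde y_j$ satisfy $|\Lambda(j)\tilde y_j-Q(j)|\le N^e\eta$. A solution exists as in Lemma 4.5.

For any solution, (F3) at the correct entries gives $\|Q-\Lambda f\|\le n^{o(k)}\eta$. Find the $\tilde f$ of degree at most $3k$ that minimizes $\|Q-\Lambda\tilde f\|$. By (F1), $\|f-\tilde f\|\le n^{o(k)}\eta$. The finite differences of $\tilde f$ at $0$ give numbers $\tilde I_0,\dots,\tilde I_k$ within $n^{-2k}$ of $I_0,\dots,I_k$.

*Recovering the coefficients.* Let $A$ have degree at most $k$, and put $\hat A(u)=A(u/\sqrt n)$. We claim that
$$\Big|\int_0^1p^{2i+1}WA\,dp\Big|\le\delta n^{-i-1}\ \text{ for all }i\le k\quad\Longrightarrow\quad\|\hat A\|\le2^{O(k)}\delta.\tag{4}$$
Let $\Pi(u)=u\prod(u^2-\zeta^2)$, over the positive roots $\zeta$ of $\hat A$ with multiplicity. Then $\hat A\Pi$ has constant sign on $[0,\infty)$, and $W(u/\sqrt n)=\Omega(1)$ for $u\le1$. So by (F2) and (F1),
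$$\delta\|\Pi\|\ge\Big|\int_0^{\sqrt n}W(u/\sqrt n)\,\hat A\,\Pi\,du\Big|\ge2^{-O(k)}\|\hat A\|\,\|\Pi\|,$$
which proves (4).

By (4) with $\delta=0$, the equations $\int_0^1p^{2i+1}W\tilde B\,dp=\tilde I_i$ for $i\le k$ have a unique solution $\tilde B$ of degree at most $k$. Write $P_k(G')=WB$, so that $B$ has integer coefficients. By Lemma 3.1(c), we may apply (4) to $\tilde B-B$ with $\delta=n^{-L+o(L)}$. The first $L$ coefficients of $\tilde B$ are then within $n^{-L/2+o(L)}<1/2$ of those of $B$. Rounding gives $P(G')\bmod p^L$, and hence $Z(G')\bmod\lambda^L$. ∎

*Proof of Proposition 4.2.* By Chinese remaindering, it suffices to find $\mathrm{pm}(H)$ modulo each of $m$ primes in $[m^2,m^3]$. Fix such a prime $\mathfrak p$ and draw a background. We use vectors $a\in\{0,\dots,\mathfrak p-1\}^{\mathcal T}$.

There are three stages, with list lengths $N_i=5d_i$ in case (i) and $N_i=\lceil32/\varepsilon\rceil d_i$ in case (ii). Let $d_3=M+1$, and let $d_2=O(m\log m)$ exceed every possible $|X|$. Put
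$$s=\lceil\log_2N_2\rceil,\qquad L=K+1+N_2(s+1),\qquad d_1=30L+1,$$
and fix $N_2$ words of length $s$.

A *call* $(a,\omega,j)$ runs the given algorithm on $G_{a,\omega}$ together with $j+1$ isolated edges. The remaining closed vertices are isolated. The hanging trees have $O(\log^2m)$ vertices, which is at most $\gamma\ell$ when $C$ is large. So for fixed $(a,\omega,j)$ the input is a planted pattern, and Lemma 3.3 applies. For a good background, every $G_{a,\omega}$ is tame.

1. For fixed $a$ and $\omega$, make the calls with $j<N_1$. Lemma 4.6 gives $Z(G_{a,\omega})\bmod\lambda^L$.
2. For fixed $a$, run stage 1 for all the words. Lemmas 4.5 and 4.4 give $Z_{4a}\bmod(\mathfrak p,\lambda^{K+1})$.
3. Given $w\in\mathbb F_{\mathfrak p}^{\mathcal T}$, choose a uniform vector $b$. Run stage 2 with $4a\equiv w+ib$ for $i=1,\dots,N_3$. Each coefficient of $Z_{w+ib}$ has degree at most $M$ in $i$, so Berlekamp–Welch decoding gives $Z_w\bmod(\mathfrak p,\lambda^{K+1})$.

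Run stage 3 on $w(\tau)$ for $\tau=1,\dots,rM+1$, interpolate $\Psi$, and apply Lemma 4.3. The target $w(\tau)$ depends on the background, but each vector $w+ib$ is uniform and independent of it.

In case (i), a uniformly chosen call errs with probability at most $0.01+o(1)$. So with probability at least $0.6-o(1)$, the background is good and the conditional error is at most $1/40$. Each stage tolerates a fraction $2/5$ of wrong entries. By Markov's inequality, the three stages then fail with probabilities at most $1/16$, $5/32$ and $25/64$. We take majorities over repetitions of stage 3, and then over backgrounds.

In case (ii), we discard missing answers and use $e=0$. A random variable in $[0,1]$ with mean at least $\alpha$ is at least $\alpha/2$ with probability at least $\alpha/2$. So with probability at least $\varepsilon/4$, the background is good and calls are answered at rate at least $\varepsilon/4$. The stages then succeed with probabilities at least $\varepsilon/8$, $\varepsilon/16$ and $\varepsilon/32$, and their failures are visible. Wrong residues arise only from backgrounds that are not good. Repetition and a plurality vote complete the proof. ∎

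## 5 Exact ranking through inexact computation

The main result of this section, together with Proposition 4.1, gives Theorem 2.2(a).

**Proposition 5.1.** *Let $c>1$. There is a constant $C$ such that whp any two facts have equal Shapley values or values at least $\delta=n^{-\lceil C\log n\rceil}$ apart. Moreover, Algorithm 1 solves Rank whp in polynomial time.*

### 5.1 Algorithm

> **Algorithm 1: Ranking from truncated series**
>
> 1. Set $k=20\lceil C\log n\rceil$.
> 2. Compute $P(G)$ and all $P(G-v)$ modulo $p^{k+1}$, using (3).
> 3. For each $v$, compute $\phi(v)=\int_0^1\big(P_k(G-v)-P_k(G)\big)\,dp/p$.
> 4. Declare $u$ and $v$ tied if $|\phi(u)-\phi(v)|<\delta/2$. Otherwise order them by $\phi$.

In step 2, each polynomial $Z$ is a telescoping product of ratios of the form (3). Each level of the recursion needs one coefficient fewer than the previous level. So one ratio takes at most as many recursive calls as $G$ has paths of length at most $k$. The expected number of these paths is $O(nc^k)=n^{O(1)}$. We give up if their number exceeds $n$ times this bound.

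Step 3 integrates a polynomial. By Lemma 3.1(c) with $a=-1$, we have $|\phi(v)-\mathsf{Sh}(v)|<\delta/8$ when $G$ is tame. It therefore remains to prove the gap.

On the Tseytin encoding of our lineage, CNF Proxy [11] gives $v$ a score proportional to its degree. Since $P(G-v)/P(G)=1+\deg(v)p^2+\cdots$, it uses the first nontrivial term of the expansion that Algorithm 1 carries to order $O(\log n)$.

The gap is proved in two steps. We first show that distinct series differ early, and then that integration does not cancel the difference.

### 5.2 Distinct series differ early

**Lemma 5.2.** *Whp, for all $u,v$, the polynomial $Q=Z(G-u)-Z(G-v)$ is zero or has order $O(\log n)$.*

*Proof.* We may assume that all degrees are at most $\Delta$, and we abort any exploration that meets a larger degree.

*Seeds and cones.* A *seed* for $u\ne v$ is a subgraph with a vertex set $A\ni u,v$ that becomes connected, with cycle rank at most $2$, when $u$ and $v$ are identified. We only use seeds with $|A|=O(\log n)$. Put $b=C_1(|A|+\Delta)$ for a large integer $C_1$.

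From each $x\in A$, grow a breadth-first tree along non-seed edges, called the *cone* of $x$. Let $Y_j$ be the size of its level $j$, and let $\beta_j=\prod_{i<j}2\sqrt{Y_i}$. Stop at level $t_x$, one level after $\beta_j$ first reaches $2^b$. The cone is *dead* if some level up to then is empty, and *live* otherwise. A *collision* is a new edge that leads to a vertex of $A$ or to a vertex already in a cone.

Cones have depth at most $b+1$. They have size $n^{o(1)}$, because $Y_{j-i}\ge Y_j/\Delta^i$, so a level of size $n^{\Omega(1)}$ would force $\beta_{j-2}\ge n^{\omega(1)}$.

Start with the edgeless seed $\{u,v\}$. Upon a collision, add to the seed the colliding edge and the cone paths leading to it, and start again. This raises the cycle rank by one and adds $O(b)$ vertices. Three explorations test only $n^{o(1)}$ pairs of previously seen vertices, and a third collision requires three of these pairs to be edges. This has probability at most $n^{-3+o(1)}$. So whp every pair $u,v$ has a seed whose exploration has no collision.

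*Reduction to one seed.* We will show that, for constants $C_2,\gamma_1>0$ independent of $C_1$, and conditioned on a given seed being present,
$$\Pr\big[\text{no collision, and }|A|+2b<\operatorname{ord}Q<\infty\big]\le C_2^{|A|}\,2^{-\gamma_1b}.\tag{5}$$
A seed is a forest rooted at $u$ and $v$, plus at most two edges. So for each pair, the expected number of seeds with $a$ vertices is $2^{O(a)}$. For large $C_1$, the lemma then follows from (5) by a union bound.

A step of the exploration finds $i$ new neighbors and no collision with probability at most $(1+n^{-1+o(1)})e^{-c}c^i/i!$. So, at the cost of a factor $2$, we may treat the cones as independent Galton–Watson trees with Poisson$(c)$ offspring.

*One cone.* Let $\alpha_x=Z^1/Z^0$ for the cone of $x$. By Lemma 3.2, its coefficient of $\lambda^j$ is $(-1)^jY_j$ plus a function of the earlier levels. Given these levels, $Y_j$ is Poisson with mean $cY_{j-1}$. A Poisson variable of mean $y>0$ has atoms of mass at most $1/(2\sqrt y)$ [2].

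Fix a Laurent series $\alpha$. It follows that $\beta_j$, multiplied by the indicator that $\alpha_x$ and $\alpha$ agree in coefficients $1,\dots,j$, is a supermartingale. Writing $\tau=\operatorname{ord}(\alpha_x-\alpha)$, we get for $j\ge1$
$$\Pr[\text{live},\ \tau\ge t_x]\le2^{-b},\qquad\Pr[\text{live},\ j\le\tau<t_x]\le2^{1-j}.\tag{6}$$

*The cones determine the order.* If there is no collision, the seed is an induced subgraph. Then $Q=Z(G-A)\langle f\rangle$, where
$$f(\xi)=\sum_{X}\big(1_{u\notin X}-1_{v\notin X}\big)\lambda^{|X|}\prod_{x\in X}\xi_x$$
and $X$ ranges over the independent sets of the seed. For $X\subseteq A$, let $f_X$ be the mixed partial derivative of $f$ in the variables of $X$, evaluated at $(\alpha_x)_x$. Thus
$$\langle f\rangle=\sum_{X\subseteq A}f_X\Big\langle\prod_{x\in X}(\xi_x-\alpha_x)\Big\rangle.\tag{7}$$
By Lemma 3.2, the bracket vanishes if $X$ contains the root of a dead cone. Otherwise we call $X$ *live*, and the bracket has order at least $\sum_{x\in X}t_x$. Indeed, $\kappa_{\{x\}}\equiv\alpha_x\pmod{\lambda^{t_x}}$, and a set that connects $x$ to another root meets every level of the cone of $x$.

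If $x\in X$ and $f_X\ne0$, then $f_{X-x}=f_X\cdot(\alpha_x-\alpha)$, where $f_X$ and $\alpha$ depend only on the cones outside $X$. By (6), except with probability $|A|2^{|A|-b}$,
$$\operatorname{ord}f_{X-x}<\operatorname{ord}f_X+t_x\quad\text{for all live }X\text{ with }f_X\ne0\text{ and all }x\in X.\tag{8}$$
Iterating (8), we see that every nonzero term of (7) with $X\neq\emptyset$ has larger order than $f_\emptyset$. Hence $\operatorname{ord}Q=\operatorname{ord}f_\emptyset$, whatever the unexplored part of $G$ may be.

*Bounding the order.* Suppose that $f_\emptyset\ne0$, and let $X$ be a maximal live set with $f_X\ne0$. By maximality, $f_X$ does not change if all live variables are set to $0$. Clearing the denominators of the dead cones then gives a polynomial of degree at most $|A|+y$, where $y$ is their total size. So $\operatorname{ord}f_X\le|A|+y$.

A Poisson$(c)$ tree has exactly $i$ vertices with probability at most $(ce^{1-c})^i$, and $ce^{1-c}<1$. Hence $\Pr[y>b]\le2^{O(|A|)-\Omega(b)}$.

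Finally, remove the elements of $X$ one at a time. This writes $\operatorname{ord}f_\emptyset-\operatorname{ord}f_X$ as a sum of increments $\tau_x=\operatorname{ord}(\alpha_x-\alpha)$, each below $t_x$ by (8). For a fixed $X$, reveal the cones outside $X$ first, and the others in the order of removal. By (6), each factor $2^{\tau_x/2}\,1[\text{live},\tau_x<t_x]$ has conditional expectation at most $6$. By Markov's inequality and a union bound over $X$, the sum exceeds $b$ with probability at most $12^{|A|}2^{-b/2}$. This proves (5). ∎

### 5.3 Integration does not cancel the difference

*Proof of Proposition 5.1.* We perturb $G$ by planting random numbers of path components at eleven scales.

*The perturbation.* Let $z_r$ be $Z$ of the path on $r$ vertices. The recurrence $z_r=z_{r-1}+\lambda z_{r-2}$ gives
$$z_rz_{r-2}/z_{r-1}^2=1+\psi_r,\qquad\psi_r=-(-\lambda)^r/z_{r-1}^2.\tag{9}$$
For $2\le r\le\log n$ and $p\in(0,p_0]$, we have $|\psi_r|=(1+o(1))p^r$ and $|\psi_r'|=(1+o(1))rp^{r-1}$. In particular, $\psi_r$ is monotone there.

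Let $h=\lceil\log\log n\rceil$, $r_i=h^{2i}$ and $N=\lceil n^{1/5}\rceil$. For $t\in\{0,\dots,N-1\}^{11}$ and each $i\le11$, plant

- $t_i+1$ paths on $r_i$ vertices,
- $t_i+1$ paths on $r_i-2$ vertices, and
- $2(N-t_i)$ paths on $r_i-1$ vertices.

Use an empty skeleton, pad with isolated vertices, and use one background for all $t$. The resulting graphs $G^t$ satisfy
$$P(G^t)=P(G^0)\prod_i(1+\psi_{r_i})^{t_i}.$$
By Lemma 3.3, it suffices to prove the gap for $G^t$ with $t$ uniform. We fix a background for which all $G^t$ are tame and $G^0$ satisfies Lemma 5.2. This holds whp.

For two facts $u,v$, let
$$D=\frac{P(G^t-u)-P(G^t-v)}{p\,P(G^t)}.$$
This series depends only on the rooted components of $u$ and $v$. All $G^t$ have the same component types, so $D$ belongs to a set of at most $4n^2$ series that does not depend on $t$. If $D=0$, the facts are tied. Otherwise, by (1) and Lemma 3.1(b), their values differ by
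$$\Gamma(t)=\int_0^{p_0}P(G^t)\,D\,dp,$$
up to an error $O(n\exp(-n^{1/5}))$. We show that each nonzero $D$ has $|\Gamma(t)|\ge n^{-O(\log n)}$ except with probability $o(n^{-2})$.

*The series has few small zeros.* Write $D=p^kD_1$, where $k=O(\log n)$ and $D_1(0)$ is a nonzero integer. By Lemma 3.1(a), $|D_1|\le4\rho^{-k-1}=n^{O(h)}$ on $|p|\le\rho$. With (2), this gives
$$\int_0^{p_0}P(G^t)\,|D|\,dp\le n^{-k/2+O(h)}.\tag{10}$$
By Jensen's formula, $D_1$ has $O(h)$ zeros $\zeta$ with $|\zeta|\le n^{-1/5}$. Write $D_1=D_2\prod(1-p/\zeta)$ over these zeros. Then $|D_2(0)|\ge1$, and $|D_2|\le n^{O(h)}$ on $|p|\le\rho$ by the maximum principle. Harnack's inequality on the disc of radius $n^{-1/5}$ gives $|D_2|\ge1/2$ on $|p|\le p_0$.

Let $\mathcal I$ be the set of points of $[n^{-1/2},2n^{-1/2}]$ at distance at least $1/n$ from these zeros. It has measure $\Omega(n^{-1/2})$. On it, $|D|\ge n^{-k/2-O(h)}$ and $P(G^t)=\Omega(1)$.

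*One scale.* Fix $t_1,\dots,t_{i-1}$, set the coordinates after $t_i$ to zero, and write $r=r_i$. Let $P_*$ be $P(G^t)$ at $t_i=0$. Then
$$\Gamma=\sum_j\binom{t_i}{j}M_j,\qquad M_j=\int_0^{p_0}P_*\,D\,\psi_r^j\,dp.$$
By (10), $|M_j|\le n^{-k/2+O(h)-rj/3}$.

Let $\Pi=\prod(\psi_r(p)-\psi_r(\zeta))$, over the zeros $\zeta\in(0,p_0)$ of $D$ with multiplicity. Then $D\Pi$ has constant sign on $(0,p_0)$, and each factor of $\Pi$ has modulus at least $n^{-r}$ on $\mathcal I$. So
$$\Big|\int_0^{p_0}P_*D\,\Pi\,dp\Big|\ge n^{-k/2-O(hr)}.$$
As a polynomial in $\psi_r$, $\Pi$ has degree $O(h)$ and norm $2^{O(h)}$. Hence, for an integer constant $C_3$, some $j\le C_3h$ has
$$|M_j|\ge n^{-k/2-C_3hr}.\tag{11}$$

Put $d=6C_3h$ and $\theta_i=n^{-k/2-r_id/5}$. We claim that $|\Gamma|\le\theta_i$ for at most $d$ values of $t_i$. The terms with $j>d$ sum to at most $\theta_i$ in modulus. So if the claim failed, the polynomial $\sum_{j\le d}\binom{t_i}{j}M_j$ would have modulus at most $2\theta_i$ at $d+1$ integers. Its finite differences at $0$ are $M_0,\dots,M_d$, and by (F3) they would all be at most $n^{O(d)}\theta_i$ in modulus. This contradicts (11), since $r\to\infty$.

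*All scales.* By (10), restoring the coordinates after $t_i$ changes $\Gamma$ by at most $n^{-k/2+O(h)-r_{i+1}/3}\le\theta_i/2$. So if $|\Gamma(t)|\le\theta_{11}/2$, then every $t_i$ lies in a set of at most $d$ values determined by $t_1,\dots,t_{i-1}$. This has probability at most $(d/N)^{11}=o(n^{-2})$. Since $\theta_{11}=n^{-O(\log n)}$, the gap follows. ∎

**Example 5.3.** The gap is tight up to the constant $C$. By Lemma 3.3, whp $G$ has path components on $r$ and $r+1$ vertices for some $r=\Theta(\log n)$. Take an endpoint of each. By (9), their series $D$ has order $r$ and constant sign on $(0,1)$. Their values are therefore distinct, and by the estimate (10) they differ by only $n^{-\Omega(\log n)}$.

## 6 Conclusion

For the canonical hard query on sparse random databases, exact Shapley values stop being tractable where the lineage acquires a giant component, provided that #P has no randomized quasi-polynomial-time algorithms. Knowledge compilation reaches this boundary, and the exact ranking remains tractable beyond it. In this model, the hybrid strategy of Deutch et al. is thus justified, and its heuristic half can be made correct with high probability.

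Several questions remain. Our reduction takes quasi-polynomial time, because each terminal carries a tree of size $\Theta(\log^2m)$. Algorithm 1 does not certify the ties that it reports. Finally, our proofs assume that $S$ is exogenous, and they reach other queries only through embedded distributions.

**Open problem 1.** For every conjunctive query, if all relations are sparse, random and endogenous, can the exact Shapley ranking be found in polynomial time with high probability?
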